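# Online nearest neighbor prediction with adversarial labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted nearest neighbor rules in $\mathbb R^d$ when the instances come from a smoothed adversary and the labels are arbitrary. A rule with nonincreasing weights is a mixture of $k$-nearest neighbor rules. For squared loss and mixtures that vary steadily in time, we determine exactly which rules have sublinear regret against all continuous predictors when the adversary has $O(b_t)$ bits of precision. The mixture must concentrate on $k=o(t)$, and its heaviest $b_t$ dyadic ranges of $k$ must carry vanishing weight. Thus the usual $k_t$-nearest neighbor rules fail even at constant smoothness. Giving the $i$th neighbor weight proportional to $1/i$ succeeds whenever $b_t=o(\log t)$, and no steady rule tolerates more. A randomized vote based on these weights has sublinear zero-one regret against every measurable classifier, provided the adversary is dominated by a finite measure with a density.

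## 1 Introduction

In online prediction, a learner answers a sequence of queries. In round $t=1,2,\ldots$

- an instance $x_t\in\mathbb R^d$ arrives,
- the learner announces $\hat y_t\in[0,1]$,
- a label $y_t\in[0,1]$ is disclosed.

The learner is compared with a predictor $f:\mathbb R^d\to[0,1]$ through
$$\mathrm{regret}_T(f):=\sum_{t\le T}(\hat y_t-y_t)^2-\sum_{t\le T}(f(x_t)-y_t)^2 .$$
It has *sublinear regret* against $f$ if $\limsup_T \mathrm{regret}_T(f)/T\le0$ almost surely.

Dasgupta and So (2023) showed that mild smoothing of the instances lets the nearest neighbor rule learn a fixed concept with negligible boundary. Their guarantee needs neither finite VC dimension nor knowledge of the base measure, but it does not allow noisy or adaptively chosen labels (So, 2023). We drop every assumption on the labels and consider the classical family of rank-weighted rules.

> **The weighted nearest neighbor rule.** Fix weights $w_{t,1}\ge\dots\ge w_{t,t-1}\ge0$ summing to one. In round $t$, sort the past instances by Euclidean distance from $x_t$, breaking ties arbitrarily. Predict $\hat y_t=\sum_i w_{t,i}\,y_{(i)}$.

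Let $m_{t,k}$ be the mean label of the $k$ nearest neighbors of $x_t$, with $m_{t,k}=0$ if $k\ge t$. Setting $w_{t,t}=0$, we have
$$\hat y_t=\sum_k\pi_t(k)\,m_{t,k},\qquad \pi_t(k):=k\,(w_{t,k}-w_{t,k+1}).$$
So a rule is described by the law $\pi_t$ of a random neighborhood size $K_t$. The *harmonic rule* has $w_{t,i}=1/(iH_{t-1})$, where $H_n=\sum_{i\le n}1/i$.

For i.i.d. data, it is enough that $K_t\to\infty$ and $K_t/t\to0$ in probability (Stone, 1977).

> **Question.** Which weights give sublinear regret when the labels are adversarial, and how much smoothing do they need?

### 1.1 A negative result: the order of arrival

A running average over a fixed cell has small regret for any labels. Nearest neighborhoods are less robust, because being a neighbor is not a symmetric relation. The following calculation illustrates the mechanism, and Section 5 turns it into a proof.

**Example (An outlying cluster).** Take four tight clusters, three close together and one far away. Each receives $n/4$ points labeled 0. Then each receives $\tau n/4$ points labeled 1, the outlying cluster first. Let $k=3n/4$ and let $\tau$ be small.

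On average, a new point in the outlier has seen $1/6$ of the new points that will land in its neighborhood. Any other new point has seen $1/2$. The average prediction on new points is therefore about $5\tau/12$, and the loss is about $\tau n(1-5\tau/6)$. The best constant loses about $\tau n(1-\tau)$. The regret is linear in $n$.

### 1.2 Smoothed adversaries and steady rules

In each round, the adversary uses the history and private randomness to select a distribution $\mu_t$, and $x_t\sim\mu_t$. It then chooses $y_t$, knowing everything except the learner's random choices in that round.

Let $\lambda$ be Lebesgue measure and $\log=\log_2$. Throughout, $(b_t)$ is a nondecreasing sequence of positive integers with $b_{2t}=O(b_t)$.

**Definition (Precision).** An adversary has *precision* $(b_t)$ if for each $\zeta>0$ there are positive integers $R,C_0$ such that every $\mu_t$ it can select satisfies
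$$\mu_t\big(\mathbb R^d\setminus[-R,R)^d\big)\le\zeta,\qquad\text{and}\qquad \lambda(A)\le2^{-C_0b_t}\ \Longrightarrow\ \mu_t(A)\le\zeta .$$

Precision $b_t\equiv1$ is equivalent to being $\nu$-dominated, in the sense of Dasgupta and So, for some finite $\nu\ll\lambda$. One can always take $\nu$ to be the standard Gaussian.

An adversary is *$\sigma_t$-smooth* if $\mu_t$ lives on $[0,1)^d$ and has density at most $1/\sigma_t$. It has precision $(b_t)$ whenever $\log(1/\sigma_t)=O(b_t)$.

**Definition (Steady and local rules).** A rule is *steady* if for each $r>1$ there is a finite $\rho(r)\ge1$, with $\rho(r)\to1$ as $r\downarrow1$, such that the following holds. For $s\le t\le rs$, the variables $K_s$ and $K_t$ can be coupled to lie within a factor $\rho(r)$ of each other, except with a probability that vanishes as $s\to\infty$, uniformly in $t$. A rule is *local* if $K_t/t\to0$ in probability.

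The $k_t$-nearest neighbor rule is steady when $k_t$ is regularly varying, which covers constants, powers of $t$ and powers of $\log t$.

The harmonic rule has $\pi_t(k)=1/((k+1)H_{t-1})$ for $k<t-1$ and $\pi_t(t-1)=1/H_{t-1}$. It is local. It is also steady, because
$$\mathrm{TV}(\pi_s,\pi_t)\le\frac{1+H_{t-1}-H_{s-1}}{H_{t-1}}\qquad(2\le s\le t).\tag{1}$$

### 1.3 Main results

*Octave $j$* is the set of integers in $[2^j,2^{j+1})$. Let $W_t(b)$ be the largest total $\pi_t$-weight of $b$ octaves.

**Theorem 1 (Characterization).** *Let $d\ge1$. For a steady weighted nearest neighbor rule, the following are equivalent.*

*(a) For every adversary of precision $(b_t)$, the rule has sublinear regret against every continuous $f$.*

*(b) The rule is local and $W_t(b_t)\to0$.*

*If $b_t\equiv1$, then "continuous" may be replaced by "measurable."*

Informally, the weights must spread over many more octaves than the adversary has bits of precision.

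**Corollary 2.**

1. *The harmonic rule has sublinear regret against every measurable $f$ when the adversary is dominated by a finite $\nu\ll\lambda$. It has sublinear regret against every continuous $f$ when the adversary is $t^{-o(1)}$-smooth.*
2. *If $k_t$ is regularly varying, the $k_t$-nearest neighbor rule fails to have sublinear regret for some continuous $f$ and some $\sigma$-smooth adversary with constant $\sigma>0$.*
3. *For each $c>0$, every steady rule fails to have sublinear regret for some continuous $f$ and some $t^{-c}$-smooth adversary.*

With binary labels and zero-one loss, a learner must randomize. The *harmonic vote* draws $K_t$ from the harmonic $\pi_t$ and, independently, a threshold $\theta_t$ uniform on $[\frac12-\gamma_t,\frac12+\gamma_t]$, where $\gamma_t=1/\log\log(t+16)$. It predicts $\hat y_t=\mathbf 1\{m_{t,K_t}>\theta_t\}$.

**Theorem 3 (Classification).** *Let the adversary be dominated by a finite $\nu\ll\lambda$ and choose binary labels. For each measurable $f:\mathbb R^d\to\{0,1\}$, the harmonic vote satisfies*
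$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(\mathbf 1\{\hat y_t\ne y_t\}-\mathbf 1\{f(x_t)\ne y_t\}\big)\le0\quad\text{a.s.}$$
*The same holds against the best classifier in hindsight from any countable class of finite VC dimension.*

**Theorem 4 (Rate).** *There is $C=C(d)$ such that, for $T\ge2$, $\Lambda\ge1$ and any $\sigma$-smooth adversary, the harmonic rule satisfies*
$$\mathbb E\sup_{f\ \Lambda\text{-Lipschitz}}\frac{\mathrm{regret}_T(f)}{T}\le C\left(\frac{\log(2\Lambda/\sigma)}{\log T}\right)^{1/C}.$$

Stone's theorem holds for every instance distribution. Here the assumption $\nu\ll\lambda$ cannot simply be removed.

**Proposition 5 (Singular measures).** *For every local rule there are a distribution $\nu$ on $\mathbb R^2$ and binary functions $f_t$ such that, with $x_t$ i.i.d. from $\nu$ and $y_t=f_t(x_t)$, the rule fails to have sublinear regret against the constant $1/3$.*

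### 1.4 Related works

Weighted nearest neighbor rules are well understood for i.i.d. data (Stone, 1977; Samworth, 2012). Under dominated adversaries, Dasgupta and So (2023, 2024) treat labels given by a fixed function. Bhattacharjee, So and Dasgupta (2025) prove consistency of the $k_t$-nearest neighbor rule when labels follow a fixed conditional law. Corollary 2 shows that, for squared loss, this rule does not survive adversarial labels.

That *some* learner has sublinear regret here is known. Hazan and Megiddo (2007) handle Lipschitz predictors, and Hanneke (2022) and Blanchard and Jaillet (2023) handle all measurable ones by aggregating experts. Pasteris, Hicks and Mavroudis (2023) run exponential weights over the nearest neighbor tree. For classes of bounded complexity, class-specific algorithms achieve much faster rates than Theorem 4 (Haghtalab et al., 2022; Block et al., 2022; Blanchard, 2025; Blanchard et al., 2026; Chen and Yu, 2026; Voitovych et al., 2026). Our contribution is an exact criterion for the classical rules, whose weights depend only on distance ranks.

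Several ingredients are borrowed. Predicting at a random scale appears in Drucker (2013) and Qiao and Valiant (2019). Harmonic weights are a rank analogue of the Hilbert kernel of Devroye, Györfi and Krzyżak (1998). Comparisons of ball averages with dyadic averages across scales (Jones et al., 1998) and uniformity of measures at most scales (Hochman, 2014) are established themes. We also use Hellinger products (Kakutani, 1948), shifted dyadic grids (see Mei, 2003), the be-the-leader argument (Kalai and Vempala, 2005), and mixtures of threshold losses (Schervish, 1989).

## 2 Preliminaries

### 2.1 Proper losses and histograms

A loss $\ell:[0,1]^2\to[0,1]$ is *proper* if, for every finite list of labels, their mean minimizes $p\mapsto\sum_s\ell(p,y_s)$. Lipschitz constants refer to the first argument. Squared loss is proper and 2-Lipschitz.

The *standard grid* consists of the half-open dyadic cubes of side $2^{-i}$, where $i\ge0$ is the *level*. Let $\mathrm{hist}_T(g)$ be the least value of $\sum_{t\le T}\ell(f(x_t),y_t)$ over functions $f$ that are constant on standard cubes of level $g$.

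Given a data set, let $N(A)$ be the number of its points in $A$. Let $Y(A)$ be the sum of their labels and $\bar y(A)$ their mean. Define
$$\mathrm{opt}(A)=\min_p\sum_{x_s\in A}\ell(p,y_s),\qquad \mathrm{gap}(Q)=\mathrm{opt}(Q)-\sum_{Q'\text{ child of }Q}\mathrm{opt}(Q')\ \ge 0.$$
Write $n_i(x)$ for the number of data points in the standard level-$i$ cube containing $x$.

### 2.2 Flat cubes and good octaves

Fix $\varepsilon\in(0,\frac12]$ and positive integers $T,R$, and put $\Omega=[-R,R)^d$. In Sections 2 and 3, constants in $O(\cdot)$ depend only on $d$. For large constants $C_1$ and then $C_2$, also depending only on $d$, set
$$a=\lceil\log(C_1/\varepsilon)\rceil,\qquad \eta=\varepsilon^4/C_2,\qquad L=\lceil\log(1/\eta)\rceil .$$
Let $J$ be the largest integer with $(6R\,2^{J+L})^d\le\varepsilon T$. By maximality,
$$\log(T2^{-dJ})=O(L+\log R).\tag{2}$$

We use the $2^d$ translates of the standard grid by the vectors in $\{0,\frac13\}^d$.

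**Definition (Flatness).** A cube $Q$ is *flat* if $N(Q)>0$ and, for both $V=N$ and $V=N+Y$, every subcube $Q'$ lying $L$ levels below $Q$ satisfies
$$\big|2^{dL}V(Q')/V(Q)-1\big|\le\eta .\tag{3}$$
Level $i$ is *flat at $x$* if the level-$i$ cube containing $x$ is flat in each of the $2^d$ grids.

**Definition (Good octave).** Octave $j$ is *good at $x$* if some level $0\le i\le J$ is flat at $x$ and has $n_{i+1}(x)<2^{j+a}\le n_i(x)$. Otherwise it is *bad at $x$*.

**Proof sketch of Theorem 1.** At a good octave the data look uniform near $x$, so nearest neighbor averages agree with averages over cubes. Cube averages are the predictions of a growing histogram, whose regret we can control. For any data set, the well-explored locations with many bad octaves have exponentially small volume. An adversary with $b$ bits of precision can therefore spoil only $O(b)$ octaves. Conversely, by nesting the example of Section 1.1, it can attack any chosen octaves at a cost of $O(1)$ bits each.

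## 3 Few octaves can be defeated

**Theorem 6.** *There is $C=C(d)$ with the following property. Let $\ell$ be proper and $(1/\varepsilon)$-Lipschitz, and let $B\ge1$. Suppose each $\mu_t$, $t\le T$, gives mass at most $\zeta$ to $\mathbb R^d\setminus\Omega$ and to every set of volume at most $2^{-B}$.*

*Then, with probability at least $1-e^{-\varepsilon^2T/2}$, all but at most $\varepsilon^{-C}(B+\log R)$ of the octaves $0\le j\le\log T$ satisfy, for every $g\ge0$,*
$$\sum_{t\le T}\ \max_{\varepsilon2^j\le k\le2^j/\varepsilon}\ell(m_{t,k},y_t)\ \le\ \mathrm{hist}_T(g)+15(\varepsilon+\zeta)T+2^{j+1}(2^{g+1}R)^d.\tag{4}$$

If $J<0$, then (2) shows that there are only $O(L+\log R)$ octaves, and there is nothing to prove. So assume $J\ge0$. The next three lemmas are deterministic.

**Lemma 7 (Balls agree with cubes).** *If octave $j$ is good at $x$, there is $m\in[0,1]$ such that:*

1. *For $\varepsilon2^j\le k\le2^j/\varepsilon$, the mean label of the $k$ nearest neighbors of $x$ is within $\varepsilon^2$ of $m$.*
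2. *At most two standard cubes $P\ni x$ have $N(P)$ in octave $j$, and each has $\mathrm{gap}(P)\le\varepsilon2^j$.*
3. *For $\kappa$ in octave $j$, there is a largest standard cube $P\ni x$ with $N(P)<\kappa$. Its level is at most $J+L$, and it satisfies $N(P)\ge2^{j-d-1}$ and $|\bar y(P)-m|\le\varepsilon^2$.*

*Proof.* Let $i$ be the flat level from the definition, and let $Q\ni x$ be the standard cube of that level. Put $s=2^{-i}$, $n=N(Q)$ and $m=\bar y(Q)$. Flatness gives $n\le2^{d+1}n_{i+1}(x)$, so
$$C_12^j/\varepsilon\le n\le2^{j+a+d+1},\qquad \eta n=O(C_1/C_2)\,\varepsilon^32^j.\tag{5}$$

The boundary of a convex subset of a cube meets an $O(2^{-L})$ fraction of the subcubes $L$ levels below. So for any flat cube $Q^*$, any convex $A\subset Q^*$, and $V\in\{N,N+Y\}$,
$$V(A)=V(Q^*)\big(\lambda(A)/\lambda(Q^*)+O(\eta)\big).$$

Let $U$ be the closed cube of side $s/4$ centered at $x$. The sets $s\mathbb Z$ and $\frac13+s\mathbb Z$ are at distance $s/3$. Hence $U$ lies in a level-$i$ cube $Q^*$ of one of the grids, and $Q^*$ is flat. The box $Q\cap U$ has volume at least $(s/8)^d$. Applying the last display to this box, in both $Q$ and $Q^*$, gives $V(Q^*)=(1+O(\eta))V(Q)$. Thus every convex $A$ contained in $Q$ or in $U$ satisfies
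$$N(A)=n\lambda(A)/s^d+O(\eta n),\qquad Y(A)=mN(A)+O(\eta n).\tag{6}$$

For part 1, take $C_1$ large. By (5) and (6), the ball of radius $s/8$ about $x$ holds at least $2^j/\varepsilon$ points. The set of $k$ nearest neighbors is therefore sandwiched between the data in an open ball and in a closed ball of the same radius, both inside $U$. By (6), the two counts differ by $O(\eta n)$, and the labels of the $k$ neighbors sum to $mk+O(\eta n)$. Now use $k\ge\varepsilon2^j$ and (5), with $C_2$ large.

For the other parts, every standard cube containing $x$ with fewer than $2^{j+1}$ points is a proper subcube of $Q$. By (6), a child $P'$ of a standard cube $P\subset Q$ has $N(P')=2^{-d}N(P)+O(\eta n)$. While the count is in octave $j$, each step down therefore multiplies it by at most $0.7$. So it stays there for at most two levels. Also, predicting $m$ on $P$ shows that
$$\mathrm{gap}(P)\le\varepsilon^{-1}\sum_{P'}|Y(P')-mN(P')|=O(\eta n/\varepsilon)\le\varepsilon2^j .$$

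Finally, $n_{i+L}(x)\le2\eta n<2^j$, so the cube $P$ in part 3 exists and has level at most $J+L$. Its parent holds at least $2^j$ points, so $N(P)\ge2^{j-d-1}$. The bound on $\bar y(P)$ follows from (5) and (6). ∎

Call $x$ *covered* if, in each grid, its level-$(J+L)$ cube contains a data point.

**Lemma 8 (Most octaves are good).** *There is $C'=C'(d)$ such that, for any data set of at most $T$ points, the covered points of $\Omega$ with more than $\Gamma:=\varepsilon^{-C'}(B+\log R)$ bad octaves in $[0,\log T]$ have total volume at most $2^{-B}$.*

*Proof.* Put $u=B+L+\log R$. If octave $j$ is bad at a covered point $x$, then either $2^{j+a}>n_0$, or $2^{j+a}\le n_{J+1}$, or $2^{j+a}\in(n_{i+1},n_i]$ for a non-flat level $i\le J$. So the number of bad octaves is at most
$$\Big(a+1+\log\frac T{n_0}\Big)+\big(1+\log n_{J+1}\big)+\sum_{\substack{0\le i\le J\\ \text{not flat}}}\Big(1+\log\frac{n_i}{n_{i+1}}\Big).\tag{7}$$

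*The first two terms.* The covered points of a standard unit cube $Q$ have volume at most $N(Q)2^{-dJ}$. Hence the covered $x\in\Omega$ with $n_0(x)\le2^{dJ-B-2}/(2R)^d$ have volume at most $2^{-B-2}$. By Markov's inequality, so do the points with $n_{J+1}(x)>T2^{-dJ+B+2}$. Outside these two sets, (2) bounds the first two terms by $O(u)$.

*The sum.* Fix a grid, one of its at most $(3R)^d$ unit cubes meeting $\Omega$, a measure $V\in\{N,N+Y\}$, and a residue class modulo $L$. Let $x$ be uniform in the unit cube. Let $V_i$ be the $V$-mass of its level-$i$ cube, and let $\mathbb E_i$ denote expectation conditional on that cube. For $0\le i\le J$ in the residue class, set
$$\xi_i=2^{dL}V_{i+L}/V_i,\qquad \Delta_i=1-\mathbb E_i\sqrt{\xi_i},$$
with $\xi_i=1$ if $V_i=0$. Since $\mathbb E_i\xi_i=1$, we have $\Delta_i=\frac12\mathbb E_i(\sqrt{\xi_i}-1)^2$.

Call $i$ *rough* if (3) fails for this grid and this $V$. At a rough level, $\Delta_i\ge\Delta:=2^{-dL}\eta^2/18$.

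Each factor of the product
$$Z=\prod_i\frac{1+\sqrt{\xi_i}}{2-\Delta_i}$$
has conditional mean one given the earlier factors. So $\mathbb EZ=1$.

At a covered point, every $\xi_i$ is positive, and the $i$th factor equals $\xi_i^{1/4}\cosh(\frac14\ln\xi_i)/(1-\Delta_i/2)$. Telescoping, with $V_{J+L}\ge1$ and $V_0\le2T$, gives $\prod_i\xi_i\ge2^{d(J-L)}/(2T)$. By (2),
$$\sum_{i\text{ rough}}\Big(\frac\Delta2+\ln\cosh\big(\tfrac14\ln\xi_i\big)\Big)\le\ln Z+O(u).$$

Apply Markov's inequality to each of the at most $2^{d+1}(3R)^dL$ products. Outside a set of volume $2^{-B-1}$, all of them satisfy $\ln Z\le O(u)$. Since $\ln\cosh z\ge\max(0,|z|-\ln2)$, it follows that
$$\sum_{i\text{ rough}}(1+|\log\xi_i|)=O(u/\Delta)$$
for each grid, measure and residue class. In particular, $O(Lu/\Delta)$ levels are not flat.

For the standard grid and $V=N$, we have $\log(n_i/n_{i+1})\le\log(n_i/n_{i+L})=dL-\log\xi_i$, and $|\log\xi_i|\le1$ unless $i$ is rough. The sum in (7) is therefore $O(L^2u/\Delta)$. Both $L$ and $1/\Delta$ are bounded by $\varepsilon^{-O(1)}$, which gives the claim. ∎

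From now on, goodness at $x_t$ refers to the data from rounds before $t$.

**Lemma 9 (Good octaves have small regret).** *Let $2^{j-d-1}\ge\varepsilon^{-2}$. Suppose that octave $j$ is bad at $x_t$ in $T_{\rm bad}$ of the first $T$ rounds, and that $x_t\notin\Omega$ in $T_{\rm out}$ of them. Then the left side of (4) is at most*
$$\mathrm{hist}_T(g)+5\varepsilon T+3T_{\rm bad}+T_{\rm out}+2^{j+1}(2^{g+1}R)^d .$$

*Proof.* Let $D=\max(g,J+L)$. For each $\kappa$ in octave $j$, maintain a partition that starts with the standard unit cubes. In round $t$, while the cell containing $x_t$ has level below $D$ and holds $\kappa$ past points, replace it by its children. Then insert $(x_t,y_t)$. Cells of level below $D$ never hold more than $\kappa$ points.

Let $\Phi$ be the sum of $\mathrm{opt}$ over the cells, initially zero. The splits in round $t$ lower $\Phi$ by the sum $G_{t,\kappa}$ of the gaps of the split cubes. By properness, the insertion raises $\Phi$ by at least $\ell(p_t,y_t)$, where $p_t$ is the mean label of the cell after insertion. Hence
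$$\sum_{t\le T}\ell(p_t,y_t)\le\Phi_{\rm final}+\sum_{t\le T}G_{t,\kappa}.\tag{8}$$

A cube split in round $t$ contains $x_t$ and exactly $\kappa$ past points. So in a good round, Lemma 7(2) gives $\sum_\kappa G_{t,\kappa}\le2\varepsilon2^j$.

In any round, the level-$i$ cube containing $x_t$ has gap at most $n_i(x_t)-n_{i+1}(x_t)$. To see this, use on the whole cube the best prediction for the child containing $x_t$. These bounds telescope to $\sum_\kappa G_{t,\kappa}\le2^{j+1}$.

Averaging over the $2^j$ values of $\kappa$, we can fix one with $\sum_tG_{t,\kappa}\le2\varepsilon T+2T_{\rm bad}$.

In a good round, the cell receiving $x_t$ is the cube $P$ of Lemma 7(3). It holds at least $\varepsilon^{-2}$ points, so $|p_t-\bar y(P)|\le\varepsilon^2$. By Lemma 7, $|m_{t,k}-p_t|\le3\varepsilon^2$ for every $k$ in the window of (4). The left side of (4) is thus at most $\sum_t\ell(p_t,y_t)+3\varepsilon T+T_{\rm bad}$.

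It remains to bound $\Phi_{\rm final}$. Cells of level at least $g$ contribute at most $\mathrm{hist}_T(g)$. Coarser cells outside $\Omega$ contribute at most $T_{\rm out}$. There are at most $(2^{g+1}R)^d$ coarser cells inside $\Omega$, and each contributes at most $\kappa<2^{j+1}$. Substituting into (8) finishes the proof. ∎

**Proof of Theorem 6.** Given the past, the probability that $x_t$ lands outside $\Omega$ or in the exceptional set of Lemma 8 is at most $2\zeta$. By Azuma's inequality, with the stated probability this happens in at most $(2\zeta+\varepsilon)T$ rounds.

Each round with an uncovered $x_t\in\Omega$ puts the first point into some level-$(J+L)$ cube meeting $\Omega$. Over all grids there are at most $(6R\,2^{J+L})^d\le\varepsilon T$ such cubes.

Every remaining round has at most $\Gamma$ bad octaves. So at most $\Gamma/\varepsilon$ octaves are bad in more than $\varepsilon T$ of these rounds. Discard them, along with the $O(\log(1/\varepsilon))$ octaves having $2^{j-d-1}<\varepsilon^{-2}$. For the others, apply Lemma 9 with $T_{\rm bad}\le(2\zeta+3\varepsilon)T$ and $T_{\rm out}\le(2\zeta+\varepsilon)T$. ∎

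## 4 Spread-out weights have sublinear regret

**Proof of Theorem 1, (b) ⇒ (a).** Fix $\zeta\in(0,\frac12)$, and take $R,C_0$ from the definition of precision.

There is a histogram $f_g$, of some level $g$, with $\mu_t\{|f-f_g|>\zeta\}\le2\zeta$ for all $t$. For continuous $f$, this follows from uniform continuity on the closure of $\Omega$. For measurable $f$ and $b_t\equiv1$, it follows because histograms approximate $f$ in Lebesgue measure on $\Omega$. By Azuma's inequality and Borel–Cantelli, almost surely for large $T$,
$$\mathrm{hist}_T(g)\le\sum_{t\le T}(f(x_t)-y_t)^2+5\zeta T.\tag{9}$$

Let $\varepsilon=\min\{\zeta,1/(2\rho(1/\zeta))\}$, and let $q_T(j)$ be the $\pi_T$-weight of octave $j$. Convexity and the coupling of $K_t$ with $K_T$ give, uniformly for $\zeta T\le t\le T$,
$$(\hat y_t-y_t)^2\le\sum_k\pi_t(k)(m_{t,k}-y_t)^2\le\sum_jq_T(j)\max_{\varepsilon2^j\le k\le2^j/\varepsilon}(m_{t,k}-y_t)^2+o(1).\tag{10}$$

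Apply Theorem 6 with $B=C_0b_T$. Almost surely, its conclusion holds for all large $T$. The exceptional octaves number $O(b_T)$, so their weight is $O(W_T(b_T))=o(1)$. By locality, the octaves with $2^{j+1}(2^{g+1}R)^d>\zeta T$ also have weight $o(1)$.

Sum (10) over $t$, and use (4) and (9) for the remaining octaves. Charging a loss of one to each round before $\zeta T$, we obtain $\limsup_T\mathrm{regret}_T(f)/T\le37\zeta$. Let $\zeta\downarrow0$ along a sequence. ∎

This direction did not use $b_{2t}=O(b_t)$.

**Proof of Theorem 3.** For $\theta$ uniform on $[\frac12-\gamma,\frac12+\gamma]$, define
$$\ell_\gamma(p,y)=\mathbb E\big[(1-\theta)\,y\,\mathbf 1\{p\le\theta\}+\theta\,(1-y)\,\mathbf 1\{p>\theta\}\big].$$
This loss is $(1/\gamma)$-Lipschitz. It is proper, because it is affine in $y$ and $(1-\theta)\bar y\le\theta(1-\bar y)$ exactly when $\bar y\le\theta$. For binary $y$,
$$\big|2\ell_\gamma(p,y)-\Pr(\mathbf 1\{p>\theta\}\ne y)\big|\le2\gamma.\tag{11}$$

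Fix $\zeta$, $R$ and $C_0$ as before, and a binary histogram $f_g$ with $\mu_t\{f\ne f_g\}\le2\zeta$ for all $t$. At horizon $T$, apply Theorem 6 with $\ell=\ell_{\gamma_T}$, $\varepsilon=\gamma_T$ and $B=C_0$. The failure probabilities are summable. There are $(\log\log T)^{O(1)}$ exceptional octaves, each of weight $O(1/\log T)$.

Uniformly for $\zeta T\le t\le T$, the laws of $(K_t,\theta_t)$ and $(K_T,\theta_T)$ are $o(1)$ apart in total variation. By (11), the probability of a mistake in round $t$, given the past and $(x_t,y_t)$, is at most $2\sum_k\pi_T(k)\ell(m_{t,k},y_t)+o(1)$.

As in the previous proof, these probabilities sum to at most $2\,\mathrm{hist}_T(g)+O(\zeta T)+o(T)$. By (11), $2\,\mathrm{hist}_T(g)$ exceeds the number of mistakes of $f_g$ by at most $2\gamma_TT$. Azuma's inequality and Borel–Cantelli let us pass to the learner's actual mistakes, and from $f_g$ to $f$, at a further cost of $O(\zeta T)$. Let $\zeta\downarrow0$.

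For the last assertion we use a theorem of Adams and Nobel (2012). Given a probability measure $\nu$ and $\delta>0$, a countable VC class is covered by finitely many brackets $\{f:f^-\le f\le f^+\}$, with $f^\pm$ binary and measurable and $\nu\{f^-\ne f^+\}<\delta$. For small $\delta$, domination ensures that each set $\{f^-\ne f^+\}$ is almost surely visited with limiting frequency at most $\zeta$. Apply the first assertion to the finitely many $f^-$, and let $\zeta\downarrow0$. ∎

**Proof of Theorem 4.** Apply Theorem 6 with $R=1$, $\zeta=\varepsilon$, $B=\lceil\log(1/(\sigma\varepsilon))\rceil$ and $g=\lceil\log(\Lambda\sqrt d/\varepsilon)\rceil$. Then $\mathrm{hist}_T(g)$ exceeds the loss of any $\Lambda$-Lipschitz function by at most $2\varepsilon T$.

For some $C''=C''(d)\ge1$, at most $\varepsilon^{-C''}\log(2\Lambda/\sigma)$ octaves are exceptional or have the last term of (4) above $\varepsilon T$. Each has weight $O(1/\log T)$. By (1), the error term in (10) is $O(\log(1/\varepsilon)/\log T)$. Writing $z=\log(2\Lambda/\sigma)/\log T$, the quantity to be bounded is at most
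$$O\big(\varepsilon+\varepsilon^{-C''}z+e^{-\varepsilon^2T/2}\big).$$
Take $\varepsilon=z^{1/(C''+1)}$. Since $z\ge1/\log T$, the last term is $O(\varepsilon)$. If this $\varepsilon$ exceeds $\frac12$, the theorem is trivial. ∎

## 5 Concentrated weights have linear regret

### 5.1 An order that hides neighbors

We build a distribution, and an order on its support, in which a point tends to precede its neighbors. For a finite set $E$ of integers, let
$$G(E)=\bigcup_{e\in E}\big[\tfrac32\,2^{-e},\ 3\cdot2^{-e}\big].$$

**Lemma 10.** *Let $E=\{e_1<\dots<e_q\}$ satisfy $e_i-e_{i-1}\ge2$, where $e_0=0$, and let $M$ be a power of two. There are a distribution $\nu$, uniform on a finite union of cubes in $[0,1)^d$, and a random map $\mathrm{col}$ from this union to a finite ordered set, such that:*

1. *Every nonempty level set of $\mathrm{col}$ has volume at least $(C_dM)^{-q}$, where $C_d$ depends only on $d$.*
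2. *Draw $x,z\sim\nu$ independently of each other and of $\mathrm{col}$. Write $z\prec x$ if $\mathrm{col}(z)<\mathrm{col}(x)$, deciding ties by a fair coin. Let $u(x,z)$ be the $\nu$-mass of the ball about $x$ of radius $|x-z|$. For all $v\in[0,1]$,*
$$\Pr\big(z\prec x,\ u(x,z)\le v\big)\le\frac v2\Big(1+\frac1M-\frac1{12}\mathbf 1\{v\in G(E)\}\Big).$$

*Proof.* Start with the unit cube as the only *cluster*. Stage $i=1,\dots,q$ has two steps.

*Block step.* Let $F=2^{e_i-e_{i-1}-2}$. Cut each cluster into $\lceil F^{1/d}\rceil^d$ equal cubes and keep $F$ of them, called *blocks*. Color the blocks of each cluster uniformly at random with $\min(F,M)$ colors, using each color equally often.

*Cluster step.* In each block, measure length in hundredths of its side. Place four equal cubes of diameter $0.1$, centered at offsets $0,1,2,10$ from the center of the block along the first axis. These are the new clusters. The last is the *outlier* and gets color 0. The other three get the colors $1,2,3$ in random order.

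Let $\nu$ be uniform on the final clusters. Each stage-$i$ cluster then has mass $2^{-e_i}$. Let $\mathrm{col}(x)$ be the list of the $2q$ colors of $x$, from coarse to fine, ordered lexicographically. Each stage retains a fraction of the volume bounded below in terms of $d$, and each level set has $\nu$-mass at least $(4M)^{-q}$. This proves part 1.

For part 2, write $\Pr(z\prec x\mid x,z)=(1-s(x,z))/2$. The value of $s$ depends on the step that first separates $x$ from $z$.

- If they are never separated, then $s=0$.
- If it is a block step, the two block colors are exchangeable and agree with probability at most $1/M$. So $s\ge-1/M$.
- If it is a cluster step, then $s=1$ when $x$ is in the outlier, $s=-1$ when $z$ is in the outlier, and $s=0$ otherwise.

Given $x$, the variable $u(x,z)$ is uniform on $[0,1]$. The block steps therefore contribute at least $-v/M$ in total to $\mathbb E[s;\,u\le v]$.

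Consider the cluster step of stage $i$, and let $m=2^{-e_i}$. In order of distance from $x$, its own cluster comes first. The other three clusters in its block come next, and the outlier is last among them unless it contains $x$. So this step contributes
$$\tfrac14\min\{(v-m)_+,\,3m\}-\tfrac34\min\{(v-3m)_+,\,m\}.$$
This is nonnegative for every $v$. On $[\frac32m,3m]$ it equals $(v-m)/4\ge v/12$. Summing over the steps proves part 2. ∎

### 5.2 Proof of Theorem 1, (a) ⇒ (b)

**Locality is necessary.** Suppose the rule is not local. By steadiness, there are $\beta>0$ and infinitely many $n$ such that $\Pr(K_t\ge\beta n)\ge\beta$ for all $t\in[n,2n]$.

Let the $x_t$ be i.i.d. uniform on the unit cube, and let $y_t=f(x_t)$. Here $f$ is continuous, vanishes on a small ball inside the cube, and equals one outside a set of volume $\beta/8$. Almost surely, for large $n$, at most $\beta n/2$ of the first $2n$ labels are below one. For the chosen $n$, this gives $\hat y_t\ge\beta/2$ throughout $[n,2n]$. A constant fraction of these rounds have label zero, so the regret against $f$ is not sublinear.

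**Spreading is necessary.** Suppose the rule is local, but $W_n(b_n)\ge\alpha>0$ for infinitely many $n$. Let $M$ be the least power of two with $M\ge192/\alpha$. Choose $\tau\in(0,\frac12)$ so small that $\rho:=\rho(1+\tau)\le2$ and
$$c_0:=\frac1{1+\tau}-\frac{\rho^2(1-\alpha/192)}{1-\tau}>0 .$$

The adversary runs one attack for each $n$ in a rapidly increasing sequence of such values, so that all earlier attacks occupy $n_0=o(n)$ rounds. Put $n'=n-\lceil\tau n\rceil$ and $p=\lfloor\tau n\rfloor$.

*Choosing the scales.* Let $K=\lfloor\rho K_n\rfloor$, where $K_n\sim\pi_n$. For $k\le n'$, let $U_k$ be the $k$th smallest of $n'$ independent uniform variables on $[0,1]$, independent of $K$. Put $S_k=(n'+1)U_k/k$. Then $\mathbb ES_k=1$ and $\mathbb ES_k^2\le2$, so
$$\mathbb E\big[S_k;\ \tfrac14\le S_k\le8\big]\ge1-\tfrac14-\tfrac28=\tfrac12 .$$

By locality, for large $n$ there are at most $b_n$ octaves $j$, all with $2^j\le n'/100$, whose total $\pi_n$-weight is at least $\alpha/2$. If $K_n$ lies in one of them and $\frac14\le S_K\le8$, then
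$$U_K\in\Big[\frac{2^{j-2}}{n'+1},\ \frac{2^{j+5}}{n'+1}\Big].$$
This range is covered by eight intervals $[\frac32 2^{-e},3\cdot2^{-e}]$ with $e\ge2$. Collect these exponents over all the chosen octaves, and keep either the even ones or the odd ones. For one of the two choices, the resulting set $E$ satisfies
$$|E|\le8b_n,\qquad \mathbb E\big[S_K;\ K\le n',\ U_K\in G(E)\big]\ge\alpha/8.\tag{12}$$
Take $\nu$ and $\mathrm{col}$ from Lemma 10.

*The attack.* After the previous attack ends, the adversary plays:

1. uniform points with label 0, up to round $\lceil\tau n\rceil$;
2. $n'$ *background points*, i.i.d. from $\nu$, with label 0;
3. $p$ *probes*, i.i.d. from $\nu$, with label 1, in increasing order of $\mathrm{col}$ and with ties broken at random.

To carry out the third phase, it privately draws and sorts the colors of the probes. It then lets each $\mu_t$ be uniform on the required level set. By Lemma 10, the densities in the last two phases are at most
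$$(C_dM)^{8b_n}.\tag{13}$$
In these phases $t>\tau n$, so $b_n=O(b_t)$. Hence the adversary has precision $(b_t)$.

*Predictions on the probes.* For a probe $x$, let $A_k(x)$ count the earlier points $z$ with label 1 such that fewer than $k$ background points are strictly closer to $x$ than $z$ is.

Suppose $x$ arrives in round $t$. Steadiness provides a coupling under which $K/\rho^2\le K_t\le K$ with probability $1-o(1)$. Locality gives $K\le n'$ with probability $1-o(1)$. So, uniformly over the probes and the data,
$$\hat y_t\le\rho^2\sum_{k\le n'}\Pr(K=k)\,\frac{A_k(x)}k+o(1).\tag{14}$$

Index the probes as they were before sorting, so that they are i.i.d. There are two kinds of points counted by $A_k(x)$.

First, let $z$ be a point from an earlier attack. We use Stone's cone argument. Cover $\mathbb R^d$ by $O(1)$ cones with apex $z$ and angular diameter below $60^\circ$. Consider the $n'+1$ exchangeable points consisting of $x$ and the background. In each cone, only the $k$ points nearest to $z$ can have fewer than $k$ of the others strictly closer than $z$. So $z$ is counted with probability $O(k/n')$. All such points together add $O(n_0/n')=o(1)$ to the expectation of (14).

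Second, let $z$ be another probe. The $\nu$-mass of the ball from $x$ to its $k$th background neighbor has the law of $U_k$, independently of $x$, $z$ and the order. The probe $z$ is counted only if $z\prec x$ and $u(x,z)$ is at most this mass. By Lemma 10 and (12), its expected contribution to the sum in (14) is at most
$$\frac{\mathbb E\big[S_K\big(1+\frac1M-\frac1{12}\mathbf 1\{U_K\in G(E)\}\big);\ K\le n'\big]}{2(n'+1)}\le\frac{1+\frac1M-\frac\alpha{96}}{2n'}\le\frac{1-\alpha/192}{2n'}.$$

*The regret.* On a probe, the learner loses $(1-\hat y_t)^2\ge1-2\hat y_t$. Summing over the fewer than $p^2$ ordered pairs of probes, its expected loss by time $T=n+p$ is at least
$$\tau n-\tau^2n\,\frac{\rho^2(1-\alpha/192)}{1-\tau}-o(n).$$
The constant predictor $f=\tau/(1+\tau)$ loses
$$\frac{\tau n}{1+\tau}+o(n)=\tau n-\frac{\tau^2n}{1+\tau}+o(n).$$
Therefore $\mathbb E\,\mathrm{regret}_T(f)\ge c_0\tau^2n-o(n)$ at the end of each attack. Since $\mathrm{regret}_T(f)/T\le1$, the reverse Fatou lemma shows that $\limsup_T\mathrm{regret}_T(f)/T>0$ with positive probability. ∎

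**Proof of Corollary 2.** The harmonic rule has $W_t(b)=O(b/\log t)$. Part 1 follows from (b) ⇒ (a), taking first $b_t\equiv1$ and then $b_t=1+\max_{s\le t}\lceil\log(1/\sigma_s)\rceil$.

A steady rule that is not local already fails on uniform instances, so assume locality in parts 2 and 3. For part 2, $W_t(1)=1$, and the density bound (13) is constant.

For part 3, take $b_t=\lceil\alpha\log(2t)\rceil$ with $\alpha\in(0,1)$. At most $\log(2t)$ octaves carry weight, so every rule has $W_t(b_t)\ge\alpha$. For small enough $\alpha$ and all large $n$, the bound (13) is at most $(384C_d/\alpha)^{8b_n}\le(\tau n)^c\le t^c$. ∎

### 5.3 Proof of Proposition 5

Let $v_-,v_0,v_+$ be the unit vectors at angles $-60^\circ,0^\circ,60^\circ$. Let $F_I$ consist of the points $10^{-i}v$, with *index* $1\le i\le I$ and *direction* $v\in\{v_-,v_0,v_+\}$. Call $z=10^{-i'}v'$ a *friend* of $x=10^{-i}v$ if $i'>i$ and $\langle v,v'\rangle>0$.

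For $i'\ne i$, the quantity $|x-z|^2-|x|^2$ is positive if $z$ is not a friend. If $z$ is a friend, it lies in $[-2,-0.9]\cdot10^{-i-i'}$. So among points with distinct indices, the nearest neighbors of $x$ are its friends, in order of increasing index.

Define $T_h$ and $I_h$ recursively, starting from $T_0=1$. Let $P_h=\prod_{h'<h}3I_{h'}$. By locality, we can choose $T_h\ge h^3(P_h+T_{h-1})$ so that
$$\Pr\big(K_t>t/(2hP_h)\big)\le1/h\qquad\text{for all }t\ge T_h/h .$$
Set $I_h=T_h^3$.

Let $\nu$ be the law of $\sum_hs_hZ_h$, where the *digits* $Z_h$ are independent and uniform on $F_{I_h}$. The digit sets are finite, so we can let $s_h>0$ decrease fast enough that:

- a point determines its digits;
- points sharing the first $h-1$ digits of $x$ are closer to $x$ than points that do not;
- among the former, every strict comparison of distances between $h$th digits also holds for the points themselves.

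For $T_{h-1}<t\le T_h$, let $y_t=1$ exactly when the $h$th digit of $x_t$ has direction $v_0$.

Fix $t\in[T_h/h,T_h]$ and $k\le t/(2hP_h)$, and let $h\to\infty$. Call a past point *eligible* if it shares the first $h-1$ digits of $x_t$ and its $h$th digit is a friend of that of $x_t$. With probability $1-o(1)$, the index of the $h$th digit of $x_t$ is at most $(1-1/h)I_h$. Each past point is then eligible independently with probability at least $2/(3hP_h)$.

Hence, with probability $1-o(1)$, there are at least $k$ eligible points and the $h$th digits of $x_1,\dots,x_t$ have distinct indices. On this event, the $k$ nearest neighbors are the $k$ eligible points of lowest index. By exchangeability, an expected fraction $o(1)$ of them come from rounds up to $T_{h-1}$.

Given $x_t$, the indices and the set of eligible points, the directions of the eligible points are uniform among the friendly ones. So the mean of $\hat y_t$ is $\frac13+o(1)$ given $y_t=1$, and $\frac12+o(1)$ given $y_t=0$. By Jensen's inequality, the expected loss in round $t$ is at least
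$$\tfrac13\big(\tfrac23\big)^2+\tfrac23\big(\tfrac12\big)^2-o(1)=\tfrac{17}{54}-o(1).$$
The constant $\frac13$ has expected loss $\frac{12}{54}$. Sum over $t\in[T_h/h,T_h]$ and apply the reverse Fatou lemma. ∎

## 6 Further work

The characterization covers squared loss and steady, nonincreasing weights. For zero-one loss we prove only sufficiency, and only for dominated adversaries. Three questions remain.

- What is the best exponent in Theorem 4?
- For which metric measure spaces does Theorem 1 hold? Proposition 5 shows that finite dimension alone is not enough.
- How much precision can be tolerated when $k$ is selected using the observed labels?

## References

- T. Adams and A. Nobel. Uniform approximation of Vapnik–Chervonenkis classes. *Bernoulli*, 2012.
- R. Bhattacharjee, G. So and S. Dasgupta. Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. *NeurIPS*, 2025.
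- M. Blanchard. Agnostic smoothed online learning. *STOC*, 2025.
- M. Blanchard and P. Jaillet. Universal regression with adversarial responses. *Annals of Statistics*, 2023.
- M. Blanchard, A. Shetty and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
- A. Block, Y. Dagan, N. Golowich and A. Rakhlin. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.
- X. Chen and Y. Yu. Agnostic smoothed online regression with adversarial responses. arXiv:2609.32478, 2026.
- S. Dasgupta and G. So. Online nearest neighbor classification. arXiv:2307.01170, 2023.
- S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. *NeurIPS*, 2024.
- L. Devroye, L. Györfi and A. Krzyżak. The Hilbert kernel regression estimate. *Journal of Multivariate Analysis*, 1998.
- A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.
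- N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS 2021*, 2022.
- S. Hanneke. Universally consistent online learning with arbitrarily dependent responses. *ALT*, 2022.
- E. Hazan and N. Megiddo. Online learning with prior knowledge. *COLT*, 2007.
- M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Annals of Mathematics*, 2014.
- R. Jones, R. Kaufman, J. Rosenblatt and M. Wierdl. Oscillation in ergodic theory. *Ergodic Theory and Dynamical Systems*, 1998.
- S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 1948.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- T. Mei. BMO is the intersection of two translates of dyadic BMO. *Comptes Rendus Mathématique*, 2003.
- S. Pasteris, C. Hicks and V. Mavroudis. Nearest neighbour with bandit feedback. arXiv:2306.13773, 2023.
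- M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.
- R. Samworth. Optimal weighted nearest neighbour classifiers. *Annals of Statistics*, 2012.
- M. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 1989.
- G. So. Online nearest neighbor classification. Research exam slides, 2023.
- C. Stone. Consistent nonparametric regression. *Annals of Statistics*, 1977.
- S. Voitovych, A. Block, A. Rakhlin and A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
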